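# The number of scenarios needed in the sampled formulation of the influence maximization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for the influence maximization problem (IMP) solve a stochastic maximal covering location problem (SMCLP) built on independently sampled live-arc graphs, called scenarios. We determine how many scenarios this formulation needs in the worst case, for fixed accuracy and up to logarithmic factors. On any directed network with $n$ nodes and budget $K$, an optimal solution of the SMCLP is $(1-\varepsilon)$-optimal for the IMP with high probability once there are $\tilde O(\varepsilon^{-2}(K+n^{1/3}))$ scenarios under the independent cascade model, or $\tilde O(\varepsilon^{-2}(K+n^{1/2}))$ scenarios under the linear threshold model. The standard worst-case bound is linear in $n$. We make no assumption on the topology, the arc probabilities, or the number of propagation steps. For fixed $\varepsilon<1/6$ and $K\le cn/\log n$, both bounds are optimal up to logarithmic factors, so the two models have different exponents. The proofs rest on new tail bounds for the size of a cascade in terms of the optimal value of the IMP. Under the linear threshold model, we also show that a presolving step fixing at most $\varepsilon K$ seeds removes the term $K$, at the price of a worse dependence on $\varepsilon$.

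**Mathematics Subject Classification** 90C10 · 90C15 · 60K35

## 1 Introduction

Products, opinions, and infections spread through networks from one individual to the next. The *influence maximization problem* (IMP) of Kempe et al. [13] asks where such a spread should be started. Given a network with node set $V$, $|V|=n$, and a budget $K$, it reads

$$
\mathrm{OPT}:=\max_{S\subseteq V,\ |S|\le K}\sigma(S),\tag{1}
$$

where $\sigma(S)$ is the expected number of nodes activated by the seed set $S$.

The function $\sigma$ is an average over exponentially many scenarios. Integer programming approaches therefore draw $N$ scenarios and optimize the sample average. The resulting formulation has about $nN$ variables and constraints. A large $N$ makes it intractable, while a small $N$ lets the solver select seeds that were merely lucky in the sample. This paper determines how large $N$ has to be.

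### 1.1 Literature review

Wu and Küçükyavuz [20] solved the sampled IMP by constraint generation. Güney et al. [10] applied Benders decomposition to its formulation as a *stochastic maximal covering location problem* (SMCLP). Chen et al. [6], whose work is our starting point, reduced the SMCLP by aggregating strongly connected nodes and isomorphic nodes. They pointed to the trade-off governed by $N$ and chose $N$ by experiment. Their aggregations preserve the sampled objective, so they leave open how well it represents $\sigma$. The same question arises for greedy algorithms that reuse one collection of scenarios [7, 8]; see Ohsaka [16] for an experimental study.

The general theory of sample average approximation [14] combines a concentration inequality with a union bound. With a Chernoff bound, this shows that $O(\varepsilon^{-2}nK\log n/\mathrm{OPT})$ scenarios suffice, which is $O(\varepsilon^{-2}n\log n)$ in the worst case.

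The closest work to ours is that of Sadeh et al. [17]. They showed that $O(\varepsilon^{-2}K\tau\log n)$ scenarios suffice when propagation is limited to $\tau$ steps and the average is replaced by a median of averages. Without a step limit, $\tau$ can be as large as $n-1$. See Spaeh et al. [19] for recent algorithms for general models and observed cascades. To our knowledge, no bound sublinear in $n$ was available for the SMCLP on arbitrary networks.

A different line of work samples individual reverse reachable sets instead of whole scenarios and obtains $(1-1/e-\varepsilon)$-approximations in nearly linear time [5, 21]. Its analysis uses the independence of the sampled sets. In the SMCLP, the $n$ reachability sets of one scenario are strongly dependent.

### 1.2 Contributions and outline

Let $\mu:=\mathrm{OPT}/K$ be the optimal influence per seed. Put $\alpha=1/3$ for the independent cascade model (ICM) and $\alpha=1/2$ for the linear threshold model (LTM). The notation $\tilde O$ hides powers of $\log n$.

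- We prove that the cascade of any $K$ seeds has an exponential tail at scale $\tilde O(\mathrm{OPT}+\mu\min\{\mu,n^{\alpha}\})$ (Theorems 3.4 and 3.7). In particular, in any network under the ICM, with high probability no node activates more than $\tilde O(n^{1/3})$ times the largest expected influence of a node.
- We deduce that $\tilde O(\varepsilon^{-2}(K+\min\{\mu,n^\alpha\}))$ scenarios estimate the influence of every feasible seed set within $\varepsilon\,\mathrm{OPT}$ (Theorem 4.2). Thus an SMCLP with $\tilde O(\varepsilon^{-2}(nK+n^{1+\alpha}))$ variables and constraints is accurate with high probability.
- For $K\le cn/\log n$, we show that with at most $\max\{K,c(n/\log n)^\alpha\}$ scenarios, every optimal solution of the SMCLP can lose a sixth of the optimal influence (Theorem 4.4). Hence neither the exponents nor the term $K$ can be improved.
- Under the LTM, we show that $\tilde O(\varepsilon^{-4}\sqrt n)$ scenarios suffice for every $K$ after at most $\varepsilon K$ seeds are fixed (Theorem 5.1).

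Section 2 recalls the models and the formulation. Section 3 proves the tail bounds. Section 4 derives the upper and lower bounds on the number of scenarios. Section 5 treats variable fixing and seed minimization, and Section 6 concludes.

## 2 Propagation models and problem formulation

Let $G=(V,A)$ be a directed network without loops, with $n\ge2$ nodes, and let $1\le K\le n$. Both models are described by a random *live-arc graph* [13].

- In the ICM, each arc $e$ is live independently with probability $\pi_e$.
- In the LTM, the arcs have weights $b_{uv}\ge0$ with $\sum_u b_{uv}\le1$. Each node $v$ independently selects at most one live incoming arc, namely $(u,v)$ with probability $b_{uv}$. We then call $u$ the *parent* of $v$.

The *cascade* $C(S)$ is the set of nodes reachable from $S$ along live arcs, including $S$ itself. Thus $\sigma(S)=\mathbb E|C(S)|$. The *reachability set* of a node $x$ is $R(x):=\{v:x\in C(v)\}$.

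Let $\Omega$ be a collection of $N$ independent live-arc graphs. The SMCLP is

$$
\max\Big\{\frac1N\sum_{\omega\in\Omega}\sum_{x\in V}z^\omega_x\ :\ z_x^\omega\le\sum_{v\in R^\omega(x)}y_v\ \ \forall\,\omega,x,\quad \sum_{v\in V}y_v\le K,\quad y,z\text{ binary}\Big\}.\tag{2}
$$

It maximizes $\hat\sigma(S):=\frac1N\sum_{\omega}|C^\omega(S)|$ over $|S|\le K$. The reduced formulations of [6] do the same, so all our results apply to them as well.

Throughout, $L:=\lceil\ln n\rceil+1$. There are at most $(n+1)^K\le e^{KL}$ feasible seed sets, and $\mu\ge1$. Splitting an arbitrary set $T$ into groups of at most $K$ nodes gives

$$
\sigma(T)\le \mathrm{OPT}+\mu|T|.\tag{3}
$$

We call $B\ge1$ a *tail scale* if

$$
\mathbb P(|C(S)|\ge jB)\le(40n^2)^{-j}\qquad\text{for all }|S|\le K\text{ and all integers }j\ge1.\tag{4}
$$

The number $n+1$ is always a tail scale, and it leads to the standard bound on $N$. The next section finds smaller ones.

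## 3 Two bounds on the size of a cascade

### 3.1 Networks under the ICM

A *subnetwork* $H$ is obtained from $G$ by deleting nodes and arcs. We write $C_H$ and $\sigma_H$ for its cascades and influence function. Note that $\sigma_H\le\sigma$.

The argument has three steps. We first bound the variance of a cascade when no single node is very influential. We then show that all influential nodes can be disposed of by deleting few nodes. Finally, we turn the resulting deviation bound into a tail bound.

The first lemma compares a forward exploration with a backward one. The backward estimate is the decision tree inequality of O'Donnell and Servedio [15].

**Lemma 3.1.** *Let $H$ be a subnetwork with $\sigma_H(v)\le\lambda$ for all nodes $v$. Then, for every set $F$ of its nodes,*

$$
\operatorname{Var}|C_H(F)|\le\min\Big\{\lambda^2\sigma_H(F),\ \lambda^{3/2}\sqrt{n\,\sigma_H(F)}\Big\}.
$$

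*Proof.* We omit the subscript $H$. For a function $f$ of the arc states, let $\partial_ef$ be its value with $e$ live minus its value with $e$ not live.

Consider any procedure that reveals arcs one at a time and has determined $f$ when it stops. Let $I_e$ indicate that $e$ is revealed. Let $\Delta_e$ be the conditional expectation of $\partial_ef$ just before this happens. Revealing $e$ changes the conditional expectation of $f$ by $(\mathbf 1\{e\text{ live}\}-\pi_e)\Delta_e$. Moreover, $\partial_ef=0$ when $e$ is never revealed. Hence

$$
\operatorname{Var}f=\sum_e\pi_e(1-\pi_e)\,\mathbb E[I_e\Delta_e^2],\qquad \mathbb E\,\partial_ef=\mathbb E[I_e\Delta_e].\tag{5}
$$

The expected number of revealed live arcs is $\sum_e\pi_e\mathbb EI_e$.

*Forward exploration.* Take $f=X:=|C(F)|$. Start with $F$ active. Repeatedly reveal a new arc from an active node to an inactive node, and activate its head if the arc is live.

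Suppose that $e=(u,v)$ is about to be revealed. Every node counted by $\partial_eX$ is reached from $v$ by a path that avoids the active nodes, and such a path consists of unrevealed arcs. Thus $0\le\Delta_e\le\sigma(v)\le\lambda$. Each revealed live arc activates a new node, so $\sum_e\pi_e\mathbb EI_e\le\sigma(F)$. Now (5) gives the first bound of the lemma. It also gives

$$
\operatorname{Var}X\le\lambda\sum_e\pi_e(1-\pi_e)\,\mathbb E\,\partial_eX.\tag{6}
$$

*Backward exploration.* Write $X=\sum_xf_x$, where $f_x=\mathbf 1\{R(x)\cap F\neq\emptyset\}$. Determine $f_x$ by growing $R(x)$ from $\{x\}$, always revealing an arc that enters the current set from outside. Each revealed live arc adds a new node, so $\sum_e\pi_e\mathbb EI_e\le\mathbb E|R(x)|$ for this procedure. By (5) and the Cauchy–Schwarz inequality,

$$
\sum_e\pi_e(1-\pi_e)\,\mathbb E\,\partial_ef_x\le\sqrt{\operatorname{Var}f_x\cdot\mathbb E|R(x)|}.
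$$

We have $\sum_x\operatorname{Var}f_x\le\sigma(F)$ and $\sum_x\mathbb E|R(x)|=\sum_v\sigma(v)\le n\lambda$. Summing over $x$ and applying Cauchy–Schwarz again bounds the sum in (6) by $\sqrt{n\lambda\,\sigma(F)}$. ∎

In $G$ itself, a single node may have influence $\mathrm{OPT}=K\mu$. Using this value of $\lambda$ would multiply the final bound by $K$. We therefore remove the influential nodes first, using the adaptive greedy policy [9]. The procedure serves only in the analysis.

> **Greedy deletion.** Given a subnetwork $H$, set $D_0=\emptyset$. While some node of $H-D_i$ has influence greater than $4\mu$ in $H-D_i$, choose a node $v_i$ of largest influence, reveal its cascade in $H-D_i$, and add this cascade to $D_i$ to obtain $D_{i+1}$. Let $D$ be the final set.

Only arcs with tails in $D_i$ are revealed before step $i$. Hence, given the history, the arcs of $H-D_i$ are independent and have their original probabilities.

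The next lemma says that this adaptive policy activates not many more nodes than the best fixed seed set. For adaptivity gaps in general, see [3].

**Lemma 3.2.** *For every subnetwork $H$, we have $\mathbb E|D|\le400L^2\,\mathrm{OPT}$.*

*Proof.* Write $C_i$ for cascades in $H-D_i$, and let $g_i(v):=\sigma_{H-D_i}(v)$. For $v\in D_i$, put $C_i(v)=\emptyset$ and $g_i(v)=0$. The sequence $g_i(v)$ is nonincreasing in $i$.

Let $\mathbb E_i$ denote expectation given the history before step $i$. No live arc of $H-D_i$ leaves $C_i(v_i)$, so $C_{i+1}(v)=C_i(v)\setminus C_i(v_i)$. Therefore

$$
\delta_i(v):=\mathbb E_i[g_i(v)-g_{i+1}(v)]=\mathbb E_i|C_i(v)\cap C_i(v_i)|.\tag{7}
$$

For $s=4\mu,8\mu,16\mu,\dots$ with $s<n$, let *phase $s$* consist of the steps with $g_i(v_i)\in(s,2s]$. These steps are consecutive, and there are at most $2L$ phases. Fix a phase and let $r\le n$ be its number of steps. Until the last paragraph, all sums range over these steps.

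Fix a node $v$ and put $U_i=(g_i(v)-g_{i+1}(v))/(2s)$. By the greedy choice, $g_i(v)\le2s$ throughout the phase. So $U_i\ge0$ and $\sum_iU_i\le1$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, the partial products of $\exp(\frac12\mathbb E_iU_i-U_i)$ form a supermartingale. It follows that $\mathbb E\exp(\sum_i\delta_i(v)/(4s))\le e$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,

$$
\sum_i\delta_i(v)\le12Ls\qquad\text{for all nodes }v.\tag{8}
$$

Fix a history that satisfies (8) and has $r\ge1$. Draw a new, independent live-arc graph, and let $P_i$ be the cascade of $v_i$ in $H-D_i$ in this new graph. Then $\mathbb E|P_i|>s$.

For $i<j$, the set $P_j$ is contained in the cascade of $v_j$ in $H-D_i$. So (7) gives $\mathbb E|P_i\cap P_j|\le\delta_i(v_j)$. By (8),

$$
\sum_{i<j}\mathbb E|P_i\cap P_j|\le12Lsr.
$$

Choose uniformly at random a set $I$ of $k=\lceil r/(24L)\rceil$ steps of the phase. If $r\ge2$, then $k-1\le(r-1)/(24L)$, and inclusion–exclusion gives

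$$
\mathbb E\Big|\bigcup_{i\in I}P_i\Big|\ \ge\ ks-\frac{k(k-1)}{r(r-1)}\cdot12Lsr\ \ge\ \frac{ks}2 .
$$

The bound $ks/2$ is immediate if $r=1$. On the other hand, this union lies in the cascade of the $k$ nodes $v_i$, $i\in I$. By (3), $ks/2\le\mathrm{OPT}+k\mu\le\mathrm{OPT}+ks/4$. Thus $ks\le4\,\mathrm{OPT}$, and $rs\le96L\,\mathrm{OPT}$.

The expected number of nodes deleted in the phase is at most $2s\,\mathbb Er$. Allowing for the failure of (8), this is at most $192L\,\mathrm{OPT}+2$. Summing over the phases proves the lemma. ∎

Define

$$
a:=400L^2\,\mathrm{OPT},\qquad\beta:=4\mu\min\{4\mu,n^{1/3}\}.
$$

**Lemma 3.3.** *Let $H$ be a subnetwork, $F$ a set of its nodes, and $s\ge\max\{\beta,\sigma_H(F)\}$. Then*

$$
\mathbb E\big(|C_H(F)|-\sigma_H(F)\big)_+\le a+\sqrt{\beta s}.
$$

*Proof.* Run greedy deletion on $H$. No live arc leaves $D$, so $|C_H(F)|\le|D|+X'$, where $X':=|C_{H-D}(F\setminus D)|$.

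Given the history, $X'$ has mean at most $\sigma_H(F)$, and Lemma 3.1 applies with $\lambda=4\mu$. If $\beta=\lambda^2$, the conditional variance is at most $\beta s$. If $\beta=\lambda n^{1/3}$, it is at most $\beta^{3/2}s^{1/2}\le\beta s$. Hence $\mathbb E(X'-\sigma_H(F))_+\le\sqrt{\beta s}$, and Lemma 3.2 completes the proof. ∎

Lemma 3.3 holds in every subnetwork, and hence at every stage of an exploration. We can therefore iterate it, as in the John–Nirenberg inequality [12]. The last step of the next proof splits a tree into pieces, following Hutchcroft's argument for undirected percolation [11].

**Theorem 3.4.** *Under the ICM, there is a tail scale*

$$
B=O\big(L^3\,\mathrm{OPT}+L^2\mu\min\{\mu,n^{1/3}\}\big).
$$

*Proof.* Set

$$
J=\lceil\log_2(80n^3)\rceil,\qquad s=6aJ+36\beta J^2,\qquad d=a+\sqrt{\beta s}.
$$

Then $3Jd\le s$. We first show that

$$
\mathbb P(|C(S)|>s)\le2^{-J}\qquad\text{for all }|S|\le K.\tag{9}
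$$

Run the forward exploration of Lemma 3.1 from $S$. Let $X_t$ be the conditional expectation of $X=|C(S)|$ after $t$ arcs have been revealed. Let $F_t$ be the active set and $H_t$ the network without the revealed arcs. Then $C(S)=C_{H_t}(F_t)$ and $X_t=\sigma_{H_t}(F_t)$. The initial value $X_0$ and all increments are at most $\mathrm{OPT}\le d$.

Let $\tau_0=0$. Let $\tau_{j+1}$ be the first time after $\tau_j$ at which $X_t\ge X_{\tau_j}+2d$, or $\infty$ if there is none. If $j<J$ and $\tau_j<\infty$, then $X_{\tau_j}\le(3j+1)d\le s$. By Lemma 3.3, the conditional expectation of $(X-X_{\tau_j})_+$ at time $\tau_j$ is then at most $d$. By Doob's maximal inequality, $\tau_{j+1}<\infty$ has conditional probability at most $1/2$.

Hence $\mathbb P(\tau_J<\infty)\le2^{-J}$. If $\tau_J=\infty$, then $X\le3Jd\le s$. This proves (9).

Now put $M=\lfloor s\rfloor+1$. Let $\mathcal E$ be the increasing event that $|C(S)|\ge M$ or that $|C(v)|\ge M$ for some node $v$. By (9),

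$$
\mathbb P(\mathcal E)\le(n+1)2^{-J}\le\frac1{40n^2}.
$$

Suppose that $|C(S)|\ge2Mj$. Join an auxiliary root to the nodes of $S$, and take a live out-tree that spans $C(S)$ from this root. It has at least $2Mj$ arcs.

From any out-tree with at least $M$ arcs, we can remove an out-tree with between $M$ and $2M-1$ arcs so that the remainder is still an out-tree. To do so, take a deepest node with at least $M$ arcs below it. Each of its branches has at most $M$ arcs. Collect branches until their total reaches $M$.

Repeating this gives $j$ arc-disjoint pieces, and the live arcs of each piece alone force $\mathcal E$. The van den Berg–Kesten inequality [4] states that, for independent arcs, $j$ disjoint occurrences of an increasing event $\mathcal E$ have probability at most $\mathbb P(\mathcal E)^j$. So $B=2M$ is a tail scale. ∎

### 3.2 Networks under the LTM

The preceding proof does not apply to the LTM, because the arcs entering a node are not independent. Instead of deleting influential nodes, we make them additional random seeds.

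For $q\in[0,1]^V$, let $W$ contain each node $v$ with probability $q_v$, independently of everything else. Give the arc $(u,v)$ the *reduced weight* $b_{uv}(1-q_v)$.

Let $\Gamma_q(v,x)$ be the sum, over simple paths from $v$ to $x$, of the product of the reduced weights. In particular, $\Gamma_q(v,v)=1$. Put $\chi_q(v):=\sum_x\Gamma_q(v,x)$.

Following parents from a node of $C(W)$, starting with the node itself, we meet a unique first node of $W$. Therefore

$$
\mathbb E|C(W)|=\sum_vq_v\chi_q(v).\tag{10}
$$

We call $q$ *$\lambda$-shielding* if $\chi_q(v)\le\lambda$ whenever $q_v<1$. Increasing coordinates of $q$ preserves this property.

**Lemma 3.5.** *For every $\lambda>\mu$, there is a $\lambda$-shielding vector $q$ with $\sum_vq_v\le\mathrm{OPT}/(\lambda-\mu)$.*

*Proof.* Map $q$ to the vector whose coordinate $v$ is the projection of $q_v+\chi_q(v)-\lambda$ onto $[0,1]$. This map is continuous, so it has a fixed point by Brouwer's theorem.

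At a fixed point, $q_v<1$ implies $\chi_q(v)\le\lambda$, and $q_v>0$ implies $\chi_q(v)\ge\lambda$. By (10) and (3),

$$
\lambda\sum_vq_v\le\mathbb E|C(W)|\le\mathrm{OPT}+\mu\sum_vq_v.
$$

Rearranging gives the claim. ∎

The next lemma adapts the tree-graph method of Aizenman and Newman [1].

**Lemma 3.6.** *Let $\lambda\ge2$, $\eta\in(0,1]$, and $h=\eta/(8\lambda^2)$. If $q$ is $\lambda$-shielding, then*

$$
\mathbb E(1+h)^{|C(W)|}\le\exp\big((1+\eta)h\,\mathbb E|C(W)|\big).
$$

*Proof.* See Appendix A. ∎

**Theorem 3.7.** *Under the LTM, $B=\min\{n+1,\ 12\,\mathrm{OPT}+64\mu^2\ln(40n^2)\}$ is a tail scale. It satisfies*

$$
B=O\big(\mathrm{OPT}+L\mu\min\{\mu,\sqrt n\}\big).
$$

*Proof.* Take $q$ from Lemma 3.5 with $\lambda=2\mu$, so that $\sum_vq_v\le K$. Given $|S|\le K$, raise the coordinates in $S$ to one. Then $C(S)\subseteq C(W)$, and $\mathbb E|C(W)|\le3\,\mathrm{OPT}$ by (3).

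Apply Lemma 3.6 with $\eta=1$ and $h=1/(32\mu^2)$. Since $\ln(1+h)\ge h/2$,

$$
\mathbb P(|C(S)|\ge t)\le\exp(6h\,\mathrm{OPT}-ht/2).
$$

So the second term of the minimum satisfies (4). For the final estimate, use this term when $\mu\le\sqrt n$, and use $n+1\le2\mu\sqrt n$ otherwise. ∎

## 4 The number of scenarios

### 4.1 Upper bounds for arbitrary networks

**Lemma 4.1.** *Let $B$ be a tail scale, $\varepsilon\in(0,1)$, and $|S|\le K$. Then*

$$
\mathbb P\big(|\hat\sigma(S)-\sigma(S)|\ge\varepsilon\,\mathrm{OPT}\big)\le2\exp\Big(-\frac{N\varepsilon^2\,\mathrm{OPT}}{6B}\Big).
$$

*If $N\ge18LB/(\varepsilon^2\mu)$, then with probability at least $1-1/n$,*

$$
|\hat\sigma(S)-\sigma(S)|\le\varepsilon\,\mathrm{OPT}\qquad\text{for all }|S|\le K.\tag{11}
$$

*Proof.* Let $X=|C(S)|\le n$. Separating the event $X<B$ and using (4),

$$
\mathbb E[X^2e^{X/B}]\le eB\,\sigma(S)+\sum_{j\ge1}n^2e^{j+1}(40n^2)^{-j}\le eB\,\mathrm{OPT}+\tfrac15\le3B\,\mathrm{OPT}.
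$$

For $|\theta|\le1/B$, we have $e^{\theta X}\le1+\theta X+\frac12\theta^2X^2e^{X/B}$. Hence

$$
\mathbb Ee^{\theta(X-\sigma(S))}\le\exp\big(\tfrac32\theta^2B\,\mathrm{OPT}\big).
$$

Markov's inequality with $\theta=\pm\varepsilon/(3B)$ gives the first claim. For the stated $N$, each seed set fails with probability at most $2e^{-3KL}$. A union bound over at most $e^{KL}$ sets gives the second claim. ∎

**Theorem 4.2.** *There is an absolute constant $c_1$ such that the following holds for every network, every budget $K$, and every $\varepsilon\in(0,1)$. Suppose that*

$$
N\ge\begin{cases}c_1\,\varepsilon^{-2}L^4\,\big(K+\min\{\mu,n^{1/3}\}\big)&\text{under the ICM},\\[2pt] c_1\,\varepsilon^{-2}L^2\,\big(K+\min\{\mu,n^{1/2}\}\big)&\text{under the LTM}.\end{cases}
$$

*Then (11) holds with probability at least $1-1/n$. On this event, for every $\gamma\in(0,1]$, each $\gamma$-approximate solution $S$ of the SMCLP (2) satisfies $\sigma(S)\ge(\gamma-2\varepsilon)\mathrm{OPT}$.*

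*Proof.* Insert the tail scales of Theorems 3.4 and 3.7 into Lemma 4.1, and use $\mathrm{OPT}/\mu=K$. If $S^*$ solves (1), then (11) gives

$$
\sigma(S)\ge\gamma\hat\sigma(S^*)-\varepsilon\,\mathrm{OPT}\ge(\gamma-2\varepsilon)\mathrm{OPT}.\qquad∎
$$

The case $\gamma=1$ covers the exact algorithms of [6, 10, 20]. The case $\gamma=1-1/e$ covers the greedy algorithm on a fixed collection of scenarios. There is no need to know $\mu$, since the minimum is at most $n^\alpha$.

### 4.2 Lower bounds from complete networks and stars

Let $\mathcal K_m$ be the complete directed network on $m$ nodes. Under the ICM, give each arc the probability $\pi=(1-m^{-1/3})/m$. Under the LTM, give each arc the weight $1/(m-1)$.

**Lemma 4.3.** *There is a constant $c_0>0$ such that, in both models and for all large $m$,*

1. *every node of $\mathcal K_m$ has influence at most $3m^\alpha$;*
2. *with probability at least $c_0$, some node has a cascade of size at least $c_0m^{2\alpha}$.*

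*Proof.* Consider the ICM. Counting paths gives $\sigma(v)\le\sum_{k\ge0}(m\pi)^k=m^{1/3}$.

Now repeatedly choose a remaining node and delete its cascade in the remaining network. This exploration examines each pair of nodes in at most one direction. So the deleted sets are distributed as the components of the undirected random graph $G(m,\pi)$.

By Aldous [2], for $\pi=m^{-1}+tm^{-4/3}$ with $t$ fixed, the size of the largest component divided by $m^{2/3}$ converges in distribution to an almost surely positive limit. Each deleted set lies in a cascade of $\mathcal K_m$, so taking $t=-1$ proves the second claim.

Consider the LTM. The first claim is Lemma 3.1 of Schoenebeck et al. [18]. For the second, note that every node has exactly one parent. So each weak component of the live-arc graph contains a cycle, whose nodes reach the whole component.

Put $k=\lceil\sqrt m\rceil$ and fix nodes $x,x'$. Following parents from $x$ shows that $|R(x)|\ge k$ with probability at least $1-k^2/(2(m-1))=1/2-o(1)$.

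Given such a set $R(x)$, with $x'\notin R(x)$, follow parents from $x'$ until the path meets $R(x)$ or itself. At each of the first $k$ steps, meeting $R(x)$ has probability at least $k/(m-1)$ and is at least as likely as meeting itself. So the path meets $R(x)$ with probability at least $(1-1/e)/2$.

Thus, for large $m$, any two nodes share a component with probability at least $1/7$. The largest component therefore has expected size at least $m/7$. It has at least $m/14$ nodes with probability at least $1/14$. ∎

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds in both models for all large $n$. Suppose that $1\le K\le cn/L$ and*

$$
1\le N\le\max\{K,\ c\,(n/L)^{\alpha}\}.
$$

*Then there is a network with $n$ nodes on which, with probability at least $3/4$, every optimal solution $S$ of the SMCLP (2) satisfies $\sigma(S)\le\frac56\mathrm{OPT}$.*

*Proof.* A *star* consists of a center and arcs of probability, or weight, one from the center to its leaves. In both constructions we add isolated nodes to reach exactly $n$ nodes.

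*Case 1: $N\le K$.* Take one star with $6K$ nodes, and call its center the *hub*. Take $m=\lceil2K\ln(4K)\rceil$ stars with two nodes each, and call their centers the *candidates*. Join each candidate to the hub by an arc of probability $1/(2K)$ under the ICM, or of weight $1/m$ under the LTM. For small $c$, this uses at most $n$ nodes.

With probability at least $3/4$, every scenario contains a live arc into the hub. Indeed, this is certain under the LTM, and under the ICM it fails with probability at most $Ne^{-m/(2K)}\le1/4$.

On this event, since $N\le K$, some $K$ candidates activate the hub in every scenario. They achieve $\hat\sigma=8K$. A feasible set that does not consist of $K$ candidates activates fewer than $2K$ nodes outside the large star, so it has $\hat\sigma<8K$.

Hence every optimal solution consists of $K$ candidates. Such a set activates the hub with probability at most $1/2$, so its influence is at most $5K$. The hub alone has influence $6K$.

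*Case 2: $K<N\le c(n/L)^\alpha$.* Put $m=\lfloor n/(2L)\rfloor$ and $\Lambda=\lceil6m^\alpha\rceil$. Take $L$ disjoint copies of $\mathcal K_m$, and $K$ stars with $\Lambda$ nodes each. Since $2\alpha\le1$, this uses at most $n$ nodes for small $c$.

We have $\mathrm{OPT}\ge K\Lambda$. By Lemma 4.3, a feasible set without a star center has influence at most $3Km^\alpha\le\mathrm{OPT}/2$. It therefore suffices to show that, with probability at least $3/4$, no optimal solution of (2) contains a star center.

Call a pair consisting of a scenario and a copy of $\mathcal K_m$ a *trial*. There are $NL$ independent trials. A trial is *large* if some node has a cascade of size at least $c_0m^{2\alpha}$ in it. By Lemma 4.3 and the Chernoff bound, at least $c_0NL/2$ trials are large with probability at least $1-e^{-c_0NL/8}$.

Say that $S$ *covers* a trial if it activates at least $c_0m^{2\alpha}/2$ nodes in it. By Markov's inequality, a fixed feasible set covers a given trial with probability at most $p:=6K/(c_0m^\alpha)$. For small $c$, we have $p^{c_0/2}\le1/8$. So the probability that some feasible set covers at least $c_0NL/2$ trials is at most

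$$
e^{KL}\,2^{NL}\,p^{c_0NL/2}\le(e/4)^{NL}.
$$

For large $n$, it follows that with probability at least $3/4$, every feasible set $S$ leaves some large trial uncovered. Adding a suitable node of that copy to $S$ raises $\hat\sigma$ by at least $c_0m^{2\alpha}/(2N)$, which exceeds $\Lambda$ for small $c$. Removing a star center lowers $\hat\sigma$ by at most $\Lambda$. So a feasible set that contains a star center can be improved by an exchange. ∎

Theorems 4.2 and 4.4 together show that, for fixed accuracy $\varepsilon<1/6$ and $K\le cn/L$, the worst-case number of scenarios is

$$
\tilde\Theta(K+n^{1/3})\ \text{ under the ICM},\qquad\tilde\Theta(K+n^{1/2})\ \text{ under the LTM}.
$$

## 5 Extensions

In Case 1 of Theorem 4.4, the SMCLP fails because it omits one evidently useful seed. This suggests the following presolving method. Zhang [21] also uses a small reserved set, to make the running time of reverse sampling independent of $K$.

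> **Seed fixing.** Choose $Y\subseteq V$ with $|Y|\le\varepsilon K$ such that $\sigma(Y\cup\{v\})-\sigma(Y)\le4\mu/\varepsilon$ for all $v\in V$. Fix $y_v=1$ for $v\in Y$ in (2).

Such a set always exists. If $\varepsilon K<1$, take $Y=\emptyset$. Otherwise, after $\lfloor\varepsilon K\rfloor$ steps of the greedy algorithm for $\sigma$, every marginal gain is at most $\mathrm{OPT}/\lfloor\varepsilon K\rfloor\le2\mu/\varepsilon$. The remaining factor of two leaves room for estimating the gains by separate simulations, which do not enter the formulation.

**Theorem 5.1.** *There is an absolute constant $c_2$ such that the following holds under the LTM, for every $K$ and $\varepsilon\in(0,1)$. Apply seed fixing with $Y$ chosen independently of $\Omega$, and let $N\ge c_2\varepsilon^{-4}L^2\sqrt n$. With probability at least $1-1/n$, every optimal solution $S$ of the resulting SMCLP satisfies $\sigma(S)\ge(1-11\varepsilon)\mathrm{OPT}$.*

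*Proof.* Take an optimal set for (1) with exactly $K$ nodes, and add a random subset of $K-|Y|$ of them to $Y$. By submodularity, this shows that some feasible $T^*\supseteq Y$ has $\sigma(T^*)\ge(1-\varepsilon)\mathrm{OPT}$. It is enough to prove that

$$
\hat\sigma(T^*)\ge\sigma(T^*)-\varepsilon\,\mathrm{OPT}\quad\text{and}\quad\hat\sigma(T)\le\sigma(T)+9\varepsilon\,\mathrm{OPT}\ \text{ for all feasible }T\supseteq Y.\tag{12}
$$

If $\mu>\varepsilon^2\sqrt n$, both statements follow from Lemma 4.1 with $B=n+1$. So assume $\mu\le\varepsilon^2\sqrt n$. Theorem 3.7 gives $B/\mathrm{OPT}=O(L\sqrt n)$. By Lemma 4.1, the first statement then fails with probability at most $1/(2n)$.

For the second statement, take $q$ from Lemma 3.5 with $\lambda=\mu(1+4/\varepsilon^2)$, so that $\sum_vq_v\le\varepsilon^2K/4$. Fix a feasible $T\supseteq Y$ and raise the coordinates in $T$ to one. By submodularity and the choice of $Y$,

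$$
\bar X:=\mathbb E|C(W)|\le\sigma(T)+\frac{\varepsilon^2K}4\cdot\frac{4\mu}\varepsilon=\sigma(T)+\varepsilon\,\mathrm{OPT}.
$$

Draw an independent copy of $W$ for each scenario. Then $\hat\sigma(T)$ is at most the average of $N$ independent copies of $|C(W)|$.

Apply Lemma 3.6 with $\eta=\varepsilon$ and $h=\varepsilon/(8\lambda^2)$, and note that $\ln(1+h)\ge h/(1+\varepsilon)$. By Markov's inequality, except with probability $\exp(-Nh\varepsilon\,\mathrm{OPT})$,

$$
\hat\sigma(T)\le(1+\varepsilon)^2\bar X+(1+\varepsilon)\varepsilon\,\mathrm{OPT}\le\sigma(T)+9\varepsilon\,\mathrm{OPT}.
$$

Since $\lambda\le5\mu/\varepsilon^2$, we have $Nh\varepsilon\,\mathrm{OPT}\ge NK\varepsilon^6/(200\mu)\ge3KL$ for large $c_2$. A union bound over $T$ shows that the second statement fails with probability at most $e^{-2KL}\le1/(2n)$. ∎

The uniform estimate (11) also applies to the seed minimization problem, one of the variants discussed in [6]. This problem asks for a smallest set with $\sigma(S)\ge\Theta$, for a given target $\Theta$.

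**Proposition 5.2.** *Suppose that the minimum number of seeds is $K\ge2$, and let $N$ satisfy the bound of Theorem 4.2 for this $K$. With probability at least $1-1/n$, every smallest set $S$ with $\hat\sigma(S)\ge(1-2\varepsilon)\Theta$ satisfies $|S|\le K$ and $\sigma(S)\ge(1-4\varepsilon)\Theta$.*

*Proof.* Every set with fewer than $K$ nodes has influence below $\Theta$, so $\mathrm{OPT}<2\Theta$. On the event (11), every set of at most $K$ nodes is therefore estimated within $2\varepsilon\Theta$. A true minimizer then satisfies the sampled constraint, which gives $|S|\le K$. Applying (11) to $S$ gives the bound on $\sigma(S)$. ∎

## 6 Concluding remarks

For fixed small accuracy and $K\le cn/\log n$, we determined the worst-case number of scenarios in the SMCLP up to logarithmic factors. It is $K+n^{1/3}$ under the ICM and $K+n^{1/2}$ under the LTM. The smaller exponent comes from Lemma 3.1. With independent arcs, the arcs that make a cascade fluctuate also make the reachability sets fluctuate, and this limits the total variance.

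Several questions remain. We have not optimized the constants or the logarithmic factors, and as stated they are too large to prescribe $N$ in computations. Our lower bounds do not address the dependence on $\varepsilon$. Finally, we proved that seed fixing removes the term $K$ only under the LTM. We do not know whether it does so under the ICM.

## References

[1] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.* 36, 1984.

[2] D. Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. *Ann. Probab.* 25, 1997.

[3] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973, 2026.

[4] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22, 1985.

[5] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

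[6] S.-J. Chen, W.-K. Chen, Y.-H. Dai, J.-H. Yuan, and H.-S. Zhang. Efficient presolving methods for the influence maximization problem. arXiv:2101.00393.

[7] S. Cheng, H. Shen, J. Huang, G. Zhang, and X. Cheng. StaticGreedy: solving the scalability-accuracy dilemma in influence maximization. *CIKM*, 2013.

[8] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Sketch-based influence maximization and computation: scaling up with guarantees. *CIKM*, 2014.

[9] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *J. Artif. Intell. Res.* 42, 2011.

[10] E. Güney, M. Leitner, M. Ruthmair, and M. Sinnl. Large-scale influence maximization via maximal covering location. *European J. Oper. Res.* 289, 2021.

[11] T. Hutchcroft. Power-law bounds for critical long-range percolation below the upper-critical dimension. *Probab. Theory Related Fields* 181, 2021.

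[12] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 1961.

[13] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[14] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* 12, 2002.

[15] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37, 2007.

[16] N. Ohsaka. The solution distribution of influence maximization: a high-level experimental study on three algorithmic approaches. *SIGMOD*, 2020.

[17] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. *ITCS*, 2020.

[18] G. Schoenebeck, B. Tao, and F.-Y. Yu. Limitations of greed: influence maximization in undirected networks re-visited. arXiv:2002.11679, 2020.

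[19] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[20] H.-H. Wu and S. Küçükyavuz. A two-stage stochastic programming approach for influence maximization in social networks. *Comput. Optim. Appl.* 69, 2018.

[21] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## Appendix A. Proof of Lemma 3.6

A *marked tree* is an out-tree in $G$ together with a set of marked nodes that includes every node without children. Its weight is the product of the reduced weights of its arcs, times $h$ for each marked node. Let $T_v$ be the total weight of the marked trees rooted at $v$.

We start from the identity

$$
\mathbb E(1+h)^{|C(W)|}=\sum_{U\subseteq V}h^{|U|}\,\mathbb P(U\subseteq C(W)).
$$

Suppose that $U\subseteq C(W)$, and follow parents from each node of $U$ up to the first node of $W$. This gives a family of node-disjoint marked trees whose marked set is $U$. Their roots lie in $W$, and their other nodes do not.

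Different nodes make independent choices. So a given family occurs with probability equal to the product of $q_v$ over its roots, times the product of the reduced weights of its arcs. Dropping the requirement that the trees be disjoint, we obtain

$$
\mathbb E(1+h)^{|C(W)|}\le\prod_v(1+q_vT_v).\tag{13}
$$

Write $T_v=Z_v+Q_v$. Here $Z_v$ accounts for the trees whose root is unmarked and has exactly one child, and $Q_v$ accounts for the others.

In a tree of the first kind, descend from the root to the first node that is marked or has at least two children. In a tree of the second kind, separate the branches at the root, each of which is a tree of the first kind. These two decompositions give

$$
Z_v\le\sum_{u\ne v}\Gamma_q(v,u)\,Q_u,\qquad Q_v\le he^{Z_v}+\big(e^{Z_v}-1-Z_v\big).\tag{14}
$$

Only nodes with $q_u<1$ contribute to the first sum.

We claim that $Q_v\le(1+\eta)h$ whenever $q_v<1$. Let $Z_v^{(r)}$ and $Q_v^{(r)}$ count only trees with at most $r$ nodes, so that $Q_v^{(0)}=0$. The first decomposition bounds $Z^{(r)}$ in terms of $Q^{(r-1)}$, and the second bounds $Q^{(r)}$ in terms of $Z^{(r)}$.

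Assume the claim for $Q^{(r-1)}$, and let $q_v<1$. Since $\chi_q(v)\le\lambda$ and $\lambda\ge2$, we have $Z_v^{(r)}\le2h\lambda\le\eta/8$. Using $e^z-1-z\le z^2e^z/2$ for $z\ge0$,

$$
Q_v^{(r)}\le e^{\eta/8}\big(h+2h^2\lambda^2\big)=e^{\eta/8}\big(1+\tfrac\eta4\big)h\le(1+\eta)h.
$$

This proves the claim by induction. By (14), it follows that $Z_v\le(1+\eta)h(\chi_q(v)-1)$ for every node $v$.

If $q_v<1$, then $T_v\le(1+\eta)h\chi_q(v)$. If $q_v=1$, then (14) gives

$$
1+T_v\le(1+h)e^{Z_v}\le\exp\big((1+\eta)h\chi_q(v)\big).
$$

In both cases, $1+q_vT_v\le\exp((1+\eta)h\,q_v\chi_q(v))$. Substituting this into (13) and using (10) proves the lemma. ∎
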